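\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\thh}{\hat{\btheta}}
\newcommand{\ind}{\mathbf{1}}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{General Random Search with Noisy Loss Measurements:\\
Screening, Equalization, and the Exact Cost of Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Blind and localized random search, simulated annealing, and steady state
genetic algorithms all draw a candidate, test it, and change state only
if it passes. The standard way to preserve their behavior under noise is
to resample every candidate, which turns $t$ iterations into order
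$t\log t$ measurements. We show that the logarithm has to be paid only
for accepted candidates, and we determine the exact worst case cost. For
integer losses and a known symmetric log-concave noise density, any time
homogeneous method of this kind can be reproduced in law, with $t$
iterations and $a$ acceptances costing at most
$(1+o(1))(\kappa t+I^{-1}a\log t)$ measurements. Both constants are
explicit; for standard Gaussian noise, $\kappa\approx3.6$ and $I^{-1}=2$.
A strong converse shows that no algorithm can improve either constant,
even if it only has to find a minimizer. A second rule reproduces
comparison based methods for real losses under arbitrary, unknown
i.i.d.\ noise. It yields Hajek's convergence theorem for annealing on
integer landscapes without plateaus, and the noise-free rate of blind
search in dimension at least five, with a bounded average number of
measurements per iteration.
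\end{abstract}

\section{Introduction}

Many optimization problems offer no gradient, and their loss can be
observed only through noisy measurements. Random search is a natural
choice for them \cite{spall2003}. Its variants differ in how they propose
candidates, but most share one structure. A candidate is accepted if its
loss lies below some level, and otherwise the search stays where it is.

In the absence of noise, these methods have a large theory of convergence
and running time. With measurements $y(\btheta)=L(\btheta)+\epsilon$,
that theory no longer applies. A false acceptance can send the search
into the wrong region. False rejections also do harm. They fall mostly on
small improvements, so they change the distribution of the next accepted
point. This is a selection bias in the path of the search.

The usual remedy makes both errors rare by averaging. Zhou and Jiang
\cite{zhou2026} combine growing averages, a vanishing threshold, and reuse
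of the measurements at the current estimate, and prove that blind random
search converges almost surely. Zhou and Spall \cite{zhouspall2026} add
rates. That algorithm spends order $t^2$ measurements on $t$ iterations.
Both papers ask for extensions to localized search and simulated
annealing. The first also asks about genetic algorithms, other stochastic
search methods, and more efficient sampling schedules. The best general
answer known to us is due to Akimoto, Astete-Morales, and Teytaud
\cite{akimoto2015}: for integer losses and Gaussian noise, order $\log t$
measurements per candidate let any method run as if there were no noise.

We ask for the smallest possible cost of such a guarantee. Our algorithm
allows a constant fraction of false rejections, but makes that fraction
\emph{the same for every acceptable candidate}. The errors then only slow
the clock of the search and leave its path unchanged in law. Reproducing
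$t$ noise-free iterations with $a$ acceptances takes, to first order,
\begin{equation}
  B(t,a):=\kappa\,t+\frac{a\log t}{I}
  \label{eq:B}
\end{equation}
measurements, where $\kappa$ and $I$ depend only on the noise
(Theorem~\ref{thm:upper}). With any fixed fraction fewer, there are
problems that the noise-free method solves and on which every algorithm
fails with probability near one (Theorem~\ref{thm:lower}). The same
principle, without the sharp constants, works for real losses and any
unknown noise distribution (Theorem~\ref{thm:universal}).

\section{The Algorithm}
\label{sec:algorithm}

Let $L$ be a measurable loss on a Borel domain $\Theta$. We first describe
the noise-free methods to be reproduced.

\begin{definition}[Search method]
A search method has a state $x$, initially $x_0$. At iteration $k$ it
makes a random draw $w$ from a kernel $Q_k(x,\cdot)$. This determines a
candidate $\btheta$ and a \emph{bar} $b$. The candidate is accepted if its
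\emph{margin} $d:=b-L(\btheta)$ is positive. Otherwise the state is
unchanged. We consider two types.
\begin{itemize}
\item In a \emph{value method}, $\btheta$ and $b$ are functions of
$(x,w)$, and the state after an acceptance is a function of
$(x,w,L(\btheta))$.
\item In a \emph{comparison method}, $b=L(\btheta^\circ)+u$. The
candidate, the reference point $\btheta^\circ$, the real offset $u$, and
the state after an acceptance are functions of $(x,w)$.
\end{itemize}
These kernels and functions do not depend on $L$. The method is
\emph{homogeneous} if $Q_k$ does not depend on $k$.
\end{definition}

Blind and localized random search use the loss of the current estimate as
the bar. Simulated annealing adds the temperature times a standard
exponential variable. A steady state genetic algorithm stores its
population with the losses and uses the worst of them as the bar. A value
method learns the loss of any point, such as its initial point, through an
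iteration with $b=\infty$, which counts as an acceptance.

The noisy version of a search method is as follows.

\begin{enumerate}
\item \textbf{Initialization:} Start at $x_0$, choose
$\delta\in(0,1/2]$, and put
\[
  \delta_k:=\frac{\delta}{(k+3)\log^2(k+3)},\qquad
  h_k:=\log(1/\delta_k).
\]
Then $\sum_{k\ge1}\delta_k<\delta$ and $h_k\sim\log k$.
\item \textbf{Search step (iteration $k$):} Draw $w$ as the method
prescribes. Test the candidate by Rule~I for a value method, or by Rule~II
for a comparison method. If it is accepted, update the state as the method
would. If it is rejected, keep the state.
\item \textbf{Termination:} Stop at any time. No horizon is needed.
\end{enumerate}

\noindent\textbf{Rule I (integer losses, known noise density $f$).}
This rule is used under Assumptions A1--A3 below. Put
\[
  \lambda(z):=\log\frac{f(z-1/2)}{f(z+1/2)}.
\]
Under $\Prob_d$, let $Z_n=\sum_{i\le n}\lambda(d+\epsilon_i)$, and write
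$\Prob_\pm$ for $\Prob_{\pm1/2}$. Define
\begin{gather*}
  \nu:=\inf\{n\ge1:Z_n\le0\},\qquad I:=\E_+Z_1,\\
  m_k:=\lceil h_k^{1/2}\rceil,\qquad
  n_k:=\lceil (h_k+h_k^{3/4})/I\rceil,\qquad
  p_k(d):=\Prob_d(\nu>m_k),
\end{gather*}
with $p_k(\infty):=1$. Each stage uses fresh measurements at the candidate.
\begin{itemize}
\item \emph{Screen.} Take up to $m_k$ measurements, one at a time. Reject
as soon as $\sum_i\lambda(b-y_i)\le0$. Skip this stage if $b=\infty$.
\item \emph{Estimate.} Let $\ell$ be the integer nearest to the average of
$m_k$ measurements. Reject if $\ell>b$.
\item \emph{Equalize.} Continue with probability $p_k(1/2)/p_k(b-\ell)$,
and otherwise reject.
\item \emph{Confirm.} Take $n_k$ measurements. Accept if
\begin{equation}
  \sum_i\lambda(\ell+\tfrac12-y_i)\ge h_k
  \quad\text{and}\quad
  \sum_i\lambda(y_i-\ell+\tfrac12)\ge h_k,
  \label{eq:confirm}
\end{equation}
and otherwise reject. After an acceptance, $\ell$ is used in place of
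$L(\btheta)$.
\end{itemize}
For $N(0,\sigma^2)$ noise, $\lambda(z)=z/\sigma^2$. The screen then rejects
when the running average reaches the bar, and \eqref{eq:confirm} asks that
the average be within the vanishing threshold $1/2-\sigma^2h_k/n_k$ of
$\ell$. The numbers $p_k(d)$ depend only on $f$ and cost no measurements.

\medskip
\noindent\textbf{Rule II (real losses, unknown noise).}
A \emph{vote} is produced in rounds $i=1,2,\dots$. Round $i$ averages
$s_i:=\lceil2\cdot4^i\log(8i^2)\rceil$ fresh copies of
$\operatorname{sign}\{y(\btheta^\circ)+u-y(\btheta)\}$. At the first round
in which this average exceeds $2^{-i}$ in absolute value, its sign is the
vote. Put $M_k:=\lceil8\log(9/\delta_k)\rceil$.
\begin{itemize}
\item \emph{Screen.} Take votes one at a time. Reject if their sum becomes
nonpositive before it reaches $M_k$.
\item \emph{Equalize.} Take fresh votes until their sum reaches $M_k$ or
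$4M_k$ votes have been taken. If this uses $S$ votes, accept with
probability $S/(4M_k)$.
\end{itemize}
Both rules deliberately discard some of the candidates that look best.
This cancels the preference that the screen gave them.

\medskip
\noindent\emph{Relation to earlier rules for noisy search.}\par
\noindent Keeping what was learned at an accepted point follows
\cite{zhou2026}. Devroye and Krzy\.zak \cite{devroye2002} prove
convergence of random search under general additive noise. Medians and
averaged signs are used for robust comparisons in
\cite{doerr2019,morinaga2024}. For annealing with Gaussian noise of known
variance, Ball, Branke, and Meisel \cite{ball2018} give a sequential rule
that satisfies detailed balance and maximizes acceptances per measurement.
It preserves the stationary law of one particular method.

The screen of Rule~I is the stopping rule of quickest search
\cite{lai2011}, and $1/\kappa$ is Lorden's constant for one-sided
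sequential tests \cite{lorden1977}. Equalization is a form of inverse
probability weighting. Estimating a reciprocal by a waiting time, as
Rule~II does, goes back to Haldane \cite{haldane1945}.

In noisy decision trees \cite{feige1994}, the logarithmic overhead is
unavoidable in general. Gu, Li, and Xu \cite{gu2025} obtain sharp
constants there, using asymmetric sequential tests and posterior lower
bounds. They show that counting $a\le t/2$ ones among $t$ noisy bits
already takes order $t\log a$ queries. We avoid a cost of that size by
reproducing the law of the search, and not its decisions on a prescribed
list of candidates.

\section{Convergence and Cost Analysis}
\label{sec:analysis}

We use the following assumptions. Theorem~\ref{thm:universal} needs only
the first.
\begin{description}
\item[A1] \emph{(Noise).} All measurement errors are i.i.d.\ and
independent of the algorithm's own randomness.
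\item[A2] \emph{(Integer losses).} $L$ is integer valued, and every finite
bar lies in $\mathbb{Z}+1/2$. The second condition is no restriction,
since $b$ may be replaced by $\lceil b\rceil-1/2$.
\item[A3] \emph{(Known density).} The errors have a known positive,
symmetric, log-concave density $f$, and $\E_+Z_1^2<\infty$.
\end{description}
Gaussian, Laplace, and logistic noise satisfy A3. Under A3, $\lambda$ is
odd and nondecreasing, and $e^{Z_n}$ is the likelihood ratio of $\Prob_+$
to $\Prob_-$ after $n$ steps. The number $I=-\E_-Z_1>0$ is the
Kullback--Leibler divergence between $f$ and its unit shift. Define
\[
  c:=\Prob_+(\nu=\infty)>0,\qquad \mu:=\E_-\nu<\infty,\qquad
  \kappa:=\mu/c .
\]
Every random walk satisfies
$\sum_{n\ge0}\Prob(\nu>n)s^n=\exp\{\sum_{n\ge1}\Prob(Z_n>0)s^n/n\}$ for
$0\le s<1$ \cite[Sec.~XII.7]{feller1971}. Hence
\[
  \kappa=\exp\Bigl\{\sum_{n\ge1}
     \frac{\Prob_-(Z_n>0)+\Prob_+(Z_n\le0)}{n}\Bigr\}.
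\]
For $N(0,\sigma^2)$ noise, with $\Phi$ the standard normal distribution
function,
\[
  \kappa=\exp\Bigl\{2\sum_{n\ge1}\frac1n\,
     \Phi\Bigl(-\frac{\sqrt n}{2\sigma}\Bigr)\Bigr\},
  \qquad \frac1I=2\sigma^2 .
\]

\begin{theorem}[Achievability]
\label{thm:upper}
Suppose that A1--A3 hold. For each $\eta>0$ there is a $t_0$, depending
only on $(f,\delta,\eta)$, with the following property. For every loss and
every homogeneous value method, the algorithm with Rule~I can be coupled
with a noise-free run so that, with probability at least $1-2\delta$:
\begin{enumerate}
\item[(i)] the two have the same sequence of accepted candidates and
resulting states, for all time;
\item[(ii)] for every $t\ge t_0$, if the noise-free run makes $A_t$
acceptances in its first $t$ iterations, the algorithm makes them within
$(1+\eta)B(t,A_t)$ measurements.
\end{enumerate}
\end{theorem}

\begin{proof}
There are four parts. Parts~I and~II study one iteration, conditionally on
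the past and on the draw $w$. Part~III builds the coupling, and Part~IV
adds up the costs. All constants and $o(1)$ terms are independent of the
method, the loss, and the margin.

\subsubsection*{Part I: Removal of the selection bias}
Since $b-y_i=d-\epsilon_i$ and $f$ is symmetric, the screen is passed with
probability $p_k(d)$. This is nondecreasing in $d$, so the equalizing
ratio is at most one.

Let $g_k$ be the probability that the estimate stage returns
$\ell=L(\btheta)$. Let $v_k$ be the probability that \eqref{eq:confirm}
holds when $\ell=L(\btheta)$. Neither depends on $L(\btheta)$ or $b$. The
law of large numbers gives $g_k\to1$. When $\ell=L(\btheta)$, each sum in
\eqref{eq:confirm} has mean at least $h_k+h_k^{3/4}$ and variance
$O(h_k)$, so $v_k\to1$. For every $d>0$,
\begin{equation}
  \Prob\bigl(\text{accept},\ \ell=L(\btheta)\bigr)
  =p_k(d)\,g_k\,\frac{p_k(1/2)}{p_k(d)}\,v_k
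  =p_k(1/2)\,g_kv_k=:c_k .
  \label{eq:flat}
\end{equation}
The margin has canceled, and $c_k\to c$. For $d<0$, acceptance with the
correct $\ell$ is impossible.

If $L(\btheta)\ge\ell+1$, the first sum in \eqref{eq:confirm} is
stochastically at most $Z_{n_k}$ under $\Prob_-$. If
$L(\btheta)\le\ell-1$, the same is true of the second sum. Since
$\E_-e^{Z_n}=1$, Markov's inequality gives, for every $d$,
\begin{equation}
  \Prob\bigl(\text{accept},\ \ell\ne L(\btheta)\bigr)\le e^{-h_k}=\delta_k .
  \label{eq:error}
\end{equation}

\subsubsection*{Part II: Cost of one iteration}
Let $C_k\le2m_k+n_k$ be the number of measurements at iteration $k$.
Suppose that $d<0$, so $d\le-1/2$. The screen has expected length at most
$\mu$. It is passed with probability at most
$\Prob_-(Z_{m_k}>0)\le\alpha^{m_k}$, where $\alpha:=\E_-e^{Z_1/2}<1$.
Because $n_k=O(m_k^2)$,
\begin{equation}
  \E C_k\le\mu+\alpha^{m_k}(m_k+n_k)=(1+o(1))\,c_k\kappa .
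  \label{eq:costminus}
\end{equation}
If $d>0$, the confirmation stage is reached with probability at most
$p_k(1/2)+1-g_k=c+o(1)$. Therefore
\begin{equation}
  \E C_k\le2m_k+(c+o(1))n_k=(1+o(1))\,c_k\frac{\log k}{I}.
  \label{eq:costplus}
\end{equation}

\subsubsection*{Part III: Coupling by a change of clock}
Consider the \emph{corrected} algorithm, in which every acceptance with
$\ell\ne L(\btheta)$ is turned into a rejection. By \eqref{eq:error}, it
agrees with the actual algorithm forever with probability at least
$1-\delta$. We work with the corrected algorithm from now on.

Let $w_k$ and $d_k$ be the draw and the margin at iteration $k$. If
$d_k>0$, let $J_k$ indicate acceptance. If $d_k<0$, let $J_k$ be an
auxiliary independent Bernoulli$(c_k)$ variable. By \eqref{eq:flat}, $J_k$
is Bernoulli$(c_k)$ given the past and $w_k$. The state is updated exactly
when $J_k=1$ and $d_k>0$.

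Thus the draws and states have the same joint law with $(J_k)$ as if the
$J_k$ were chosen independently in advance and all iterations with $J_k=0$
were ignored. Since $c_k\to c>0$, infinitely many $J_k$ equal one. Let
$K_1<K_2<\cdots$ be their indices. By homogeneity, the iterations
$K_1,K_2,\dots$ form a noise-free run. This proves (i).

\subsubsection*{Part IV: Uniform control of the total cost}
Put
\[
  X_k:=C_k-(1+\eta/2)\,J_k
     \Bigl(\kappa+\ind\{d_k>0\}\frac{\log k}{I}\Bigr).
\]
By \eqref{eq:costminus} and \eqref{eq:costplus}, there is a deterministic
$k_1$ such that $X_k$ has nonpositive conditional mean for $k\ge k_1$.
Also $|X_k|=O(\log(k+1))$. The inequalities of Azuma and Hoeffding show
that
\[
  \Prob\Bigl(\sum_{k=k_1}^{K}X_k>K^{3/4}\Bigr)
  \quad\text{and}\quad
  \Prob\Bigl(\sum_{k=1}^{K}J_k<cK/2\Bigr)
\]
have bounds that are summable in $K$. For large $t_0$, with probability at
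least $1-\delta$, neither event occurs for any $K\ge t_0$. In that case,
for $t\ge t_0$, we have $t\le K_t\le2t/c$ and
\[
  \sum_{k\le K_t}C_k\le O(1)+(2t/c)^{3/4}
   +(1+\eta/2)\Bigl(\kappa t+\frac{A_t\log(2t/c)}{I}\Bigr).
\]
The right side is at most $(1+\eta)B(t,A_t)$ once $t_0$ is large enough.
\end{proof}

The next theorem applies to all algorithms. They may measure any point,
keep every observation, and return to points they had abandoned.

\begin{theorem}[Strong converse]
\label{thm:lower}
Suppose that A1 and A3 hold. For each $\eta\in(0,1)$ there is an $a_0$
with the following property. For all integers $t\ge a\ge a_0$, there are a
finite domain, a homogeneous localized random search that accepts only
strict improvements, and a random integer loss such that:
\begin{enumerate}
\item[(i)] the noise-free search makes at most $a$ acceptances and, with
probability at least $1-\eta$, reaches a global minimizer within $t$
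iterations;
\item[(ii)] every algorithm that takes at most $(1-\eta)B(t,a)$ noisy
measurements returns a global minimizer with probability at most $\eta$.
\end{enumerate}
\end{theorem}

\begin{proof}
There are six parts. Parts~I and~II bound the cost of gathering strong
evidence about one point. Parts~III and~IV construct the loss and describe
its posterior law. Part~V shows that the budget yields strong evidence
about too few points, and Part~VI shows that the others cannot be guessed.
Put $\gamma:=\eta/8$.

\subsubsection*{Part I: A stopping inequality}
We claim that every stopping time $\tau$ of $(Z_n)$ satisfies
\begin{equation}
  \E_-\tau\ge\kappa\,\Prob_+(\tau=\infty).
  \label{eq:stop}
\end{equation}
This is a form of the optimality property in \cite{lorden1977,lai2011}.
We include a proof.

For $z\ge0$, let $\nu(z):=\inf\{n\ge1:z+Z_n\le0\}$. Let $\nu_0=0$,
$\nu_1=\nu,\nu_2,\dots$ be the weak descending ladder epochs of the walk,
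and put $E_j:=\{\nu_j<\nu(z)\}$. When finite, $\nu(z)$ is a ladder epoch.
The strong Markov property therefore gives
\[
  \E_-\nu(z)=\mu\sum_{j\ge0}\Prob_-(E_j),\qquad
  \Prob_+(\nu(z)=\infty)\ge c\sum_{j\ge0}\Prob_+(E_j).
\]
Moreover, $e^z\Prob_+(E_j)=\E_-[e^{z+Z_{\nu_j}};E_j]\ge\Prob_-(E_j)$. Hence
\[
  \phi(z):=\kappa e^z\Prob_+(\nu(z)=\infty)-\E_-\nu(z)\ge0 .
\]

For stopping times with $\E_-\tau<\infty$, put
$G(\tau):=\kappa\Prob_+(\tau=\infty)-\E_-\tau$, and let
$G^*\in[0,\kappa]$ be the supremum of $G$. A change of measure at time
$\tau$ gives
\[
  G(\tau\vee\nu)-G(\tau)=\E_-[\phi(Z_\tau);\tau<\nu]\ge0 .
\]
Given the path $\mathcal F_\nu$ up to $\nu$, the time
$\tilde\tau:=(\tau-\nu)^+$ is a stopping time of the restarted walk.
Since $G(\nu)=0$ and $e^{Z_\nu}\le1$,
\begin{align*}
  G(\tau\vee\nu)
  &=\E_-\bigl[\kappa e^{Z_\nu}\Prob_+(\tilde\tau=\infty\mid\mathcal F_\nu)
     -\E_-(\tilde\tau\mid\mathcal F_\nu)\bigr]\\
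  &\le G^*\,\E_-e^{Z_\nu}=(1-c)G^* .
\end{align*}
Thus $G^*\le(1-c)G^*$. So $G^*=0$, which is \eqref{eq:stop}.

\subsubsection*{Part II: Cost of strong evidence at one point}
Let $\chi:=\inf\{n:Z_n\ge H\}$. We show that, for all sufficiently large
$H$ and every bounded stopping time $\tau$,
\begin{equation}
  \E_-\tau\ge(1-\gamma)\kappa q,\qquad
  \E_+\tau\ge(1-\gamma)\frac HI\,q,\qquad
  q:=\Prob_+(\chi\le\tau).
  \label{eq:two}
\end{equation}

For the first bound, put $\tau':=\tau$ on $\{\tau<\chi\}$. On
$\{\chi\le\tau\}$, let $\tau'$ be the first $n>\chi$ with
$Z_n-Z_\chi\le-H$. Under $\Prob_+$, the process $e^{-Z_n}$ is a
martingale, so the walk ever falls by $H$ with probability at most
$e^{-H}$. Under $\Prob_-$, it does so in mean time $O(H)$. Also
$\Prob_-(\chi\le\tau)\le e^{-H}q$. Applying \eqref{eq:stop} to $\tau'$
gives
\[
  \kappa(1-e^{-H})q\le\E_-\tau+O(He^{-H})\,q,
\]
which proves the first bound.

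For the second, we may assume $\tau\ge1$, since otherwise $\tau\equiv0$
and $q=0$. The supremum of a random walk with negative drift and finite
variance has finite mean \cite{kiefer1956}. Hence
$\bar Z:=\sup_n\{Z_n-(1+\gamma/4)In\}$ satisfies
$H\,\Prob_+(\bar Z>\gamma H/4)\to0$. If $\chi\le\tau$ and
$\bar Z\le\gamma H/4$, then $\tau\ge(1-\gamma/2)H/I$. So, for large $H$,
\[
  (1-\gamma/2)\frac HI\,q\le\E_+\tau+\gamma/2\le(1+\gamma/2)\,\E_+\tau .
\]
This proves the second bound.

\subsubsection*{Part III: Construction of the loss}
Let $\Theta$ be a rooted tree of depth $r:=\lfloor(1-2\gamma)a\rfloor$ in
which each internal vertex has $\lceil t^2/\gamma\rceil$ children. Every
vertex other than the root is independently \emph{good} with probability
$\rho:=(1-\gamma)a/t$, and otherwise \emph{bad}. The root is good. A leaf
is a \emph{target} if it and all its ancestors are good. With $|v|$ the
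depth of $v$, put
\[
  L_0(v):=-|v|+\ind\{v\text{ is bad}\},\qquad
  L(v):=L_0(v)-\ind\{v\text{ is a target}\}.
\]
If a target exists, the global minimizers of $L$ are exactly the targets.

The search starts at the root, proposes a uniformly chosen child of its
current vertex, and accepts strict improvements. At a leaf it proposes the
leaf itself. From a good vertex it accepts exactly the good children. The
probability that some child is proposed twice in $t$ iterations is at most
$\gamma$. Until that happens, the proposed children are good independently
with probability $\rho$. By Chebyshev's inequality, the search reaches a
target within $t$ iterations with probability at least
\begin{equation}
  1-\gamma-\Prob(\mathrm{Bin}(t,\rho)<r)\ge1-\gamma-\frac1{\gamma^2a}.
  \label{eq:exists}
\end{equation}
This proves (i) for large $a_0$.

\subsubsection*{Part IV: The posterior law}
Take an algorithm that makes $N:=\lfloor(1-\eta)B(t,a)\rfloor$
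measurements, padding its run if necessary. Regard its output as query
number $N+1$. Its runs on $L$ and on $L_0$, with the same randomness, make
the same queries up to and including the first query of a target. It is
therefore enough to bound the probability that the run on $L_0$ queries a
target. We consider only that run.

For a measurement $y$ at a vertex $v$, the number $1/2-|v|-y$ equals
$1/2-\epsilon$ if $v$ is good and $-1/2-\epsilon$ if $v$ is bad. Let
$Z(v)$ be the sum of $\lambda(1/2-|v|-y)$ over the measurements taken so
far at $v$. Put $H:=(1-\gamma)\log t$. A nonroot vertex becomes
\emph{marked} when $Z(v)$ first reaches $H$. Let $\mathcal G_n$ be
generated by the algorithm's randomness, the first $n$ measurements, and
the types of the vertices marked by then.

The prior and the likelihood both factor over vertices. Given
$\mathcal G_n$, the types of the unmarked nonroot vertices are therefore
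independent, and the odds that such a vertex $v$ is good are
\begin{equation}
  \frac{\rho}{1-\rho}\,e^{Z(v)}\le\frac{a}{\gamma t^\gamma}.
  \label{eq:odds}
\end{equation}
Define the \emph{status} of a nonroot vertex as $Z(v)$ while it is
unmarked, as $\oplus$ if it is marked and good, and as $\ominus$ if it is
marked and bad. Give the root status $\ominus$ by convention. A
measurement changes only the status of the measured vertex. Given the
past, that status takes one step of a fixed Markov chain, in which
$\oplus$ and $\ominus$ are absorbing.

\subsubsection*{Part V: Few good vertices are marked}
Put
\[
  \Gamma:=(1-\gamma)\Bigl(\frac HI+\kappa\,\frac{1-\rho}{\rho}\Bigr).
\]
For large $t$,
\[
  a\Gamma\ge\kappa t+(1-\gamma)^2\frac{a\log t}{I}-\kappa a
  \ge(1-3\gamma)B(t,a),
\]
and hence $N\le(1-5\gamma)a\Gamma$.

For the status chain $(\xi_n)$ of a single vertex started at $s$, define
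\[
  V(s):=\sup_\tau\ \E\bigl[\Gamma\,\ind\{\xi_\tau=\oplus\}-\tau
     \bigm|\xi_0=s\bigr],
\]
where $\tau\ge0$ ranges over bounded stopping times. This is the fair
charge device from the theory of the Gittins index \cite{weber1992}.
Clearly $0\le V\le\Gamma$, $V(\oplus)=\Gamma$, and $V(\ominus)=0$. As the
increasing limit of the finite horizon values, $V$ satisfies
\begin{equation}
  \E[V(\xi_1)\mid\xi_0=s]\le V(s)+1 .
  \label{eq:bellman}
\end{equation}
Also $V(0)=0$. Indeed, nothing is gained after absorption, so we may take
$\tau\le\chi$. Such a $\tau$ is a stopping time of $(Z_n)$, and
\eqref{eq:two} gives
\[
  \E\tau=\rho\,\E_+\tau+(1-\rho)\E_-\tau\ge\Gamma\rho q
  =\Gamma\,\Prob(\xi_\tau=\oplus).
\]

Let $U_n$ be the sum of $V$ over the statuses of all vertices after $n$
measurements, so $U_0=0$. Put $X_n:=U_n-U_{n-1}$ and
$e_n:=\E[X_n\mid\mathcal G_{n-1}]$. By \eqref{eq:bellman}, $e_n\le1$, and
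so $0\le\E U_N\le N$. Let $V_n$ be the value of $V$ at the $n$th measured
vertex just before that measurement. The sum of $V^2$ over all vertices
has increments $2V_nX_n+X_n^2$ and ends at a value at most $\Gamma U_N$.
Since $-V_ne_n\le\Gamma(1-e_n)$,
\[
  \sum_{n\le N}\E X_n^2
  \le\Gamma\,\E U_N+2\Gamma\sum_{n\le N}\E(1-e_n)\le3\Gamma N .
\]

Let $Y$ be the number of vertices with status $\oplus$ after $N$
measurements. The martingale sum $\sum_{n\le N}(X_n-e_n)$ has variance at
most $3\Gamma N$ and is at least $\Gamma Y-N$. Chebyshev's inequality
gives
\begin{equation}
  \Prob\bigl(Y\ge(1-4\gamma)a\bigr)
  \le\frac{3\Gamma N}{(\gamma a\Gamma)^2}\le\frac{3}{\gamma^2a}.
  \label{eq:few}
\end{equation}

\subsubsection*{Part VI: The remaining vertices cannot be guessed}
Put $j:=\lceil2/\gamma\rceil$ and assume $\gamma a\ge j$. Call a query a
\emph{guess} if it is a leaf whose path contains at least $\gamma a$
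nonroot vertices that are unmarked just before the query. If
$Y<(1-4\gamma)a$, every query of a target is a guess, because
$r-(1-4\gamma)a\ge\gamma a$.

By \eqref{eq:odds} and posterior independence, a guess is a target with
conditional probability at most
\[
  \Bigl(1+\frac{\gamma t^\gamma}{a}\Bigr)^{-\gamma a}
  \le\Bigl(\frac{\gamma^2t^\gamma}{j}\Bigr)^{-j}=O(t^{-2}).
\]
Here we used Bernoulli's inequality with exponent $\gamma a/j\ge1$. There
are $N+1=O(t\log t)$ queries. Combining this with \eqref{eq:exists} and
\eqref{eq:few}, the algorithm returns a global minimizer with probability
at most
\[
  \gamma+\frac4{\gamma^2a}+O\Bigl(\frac{\log t}{t}\Bigr).
\]
This is below $\eta$ when $a_0$ is large.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} identify \eqref{eq:B} as the
worst case cost of noise as $a\to\infty$, uniformly in $t\ge a$. In
particular, the overhead factor is bounded exactly when $a=O(t/\log t)$,
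and it tends to $\kappa$ when $a=o(t/\log t)$.

We now drop A2 and A3. Let $R$ be the length of some closed interval that
contains $\epsilon$ with probability at least $1/2$, and put
\[
  \psi(d):=\Bigl(1+\frac R{|d|}\Bigr)^2\log\log\Bigl(16+\frac R{|d|}\Bigr).
\]
The algorithm does not know $R$. The \emph{lazy} version of a noise-free
method skips each iteration independently with probability $3/4$. For a
homogeneous method, this does not change the law of the accepted sequence.

\begin{theorem}[Arbitrary noise]
\label{thm:universal}
Suppose that A1 holds, and apply Rule~II to a comparison method whose
margin is almost surely nonzero at every iteration and from every state.
\begin{enumerate}
\item[(i)] Given the history before iteration $k$, the algorithm can be
coupled with the lazy noise-free method, started from the same state at
that iteration, so that they agree forever with probability at least
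$1-\sum_{j\ge k}\delta_j$.
\item[(ii)] Given also the draw at iteration $k$, the expected number of
measurements is at most $C\psi(d)$ if $d<0$, and at most $C\psi(d)h_k$ if
$d>0$. The constant $C$ is absolute.
\end{enumerate}
\end{theorem}

\begin{proof}
Part~I analyzes one vote, Part~II computes the acceptance probability, and
Part~III counts the votes. Write $M=M_k$.

\subsubsection*{Part I: A single vote}
The difference $W$ of two independent errors is symmetric. Hence
$g:=\E\operatorname{sign}(d+W)$ satisfies
$g\operatorname{sign}(d)\ge\Prob(|W|<|d|)$. Cover the interval that
defines $R$ by at most $1+R/|d|$ disjoint half-open intervals of length
$|d|$. Two errors in the same interval give $|W|<|d|$. The
Cauchy--Schwarz inequality therefore yields
\[
  g\operatorname{sign}(d)\ge\frac1{4(1+R/|d|)} .
\]
By Hoeffding's inequality, the average in round $i$ deviates from $g$ by
at least $2^{-i}$ in a given direction with probability at most
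$1/(8i^2)$. So the vote differs from $\operatorname{sign}(d)$ with
probability $q\le\pi^2/48<1/4$.

Let $i_0$ be the first round with $2^{-i_0}\le|g|/2$, so that
$2^{i_0}\le4/|g|$. Each round from $i_0$ on ends the vote with probability
at least $7/8$. The expected number of measurements in a vote is thus at
most
\[
  2\sum_{i\le i_0}s_i+2\sum_{j\ge1}8^{-j}s_{i_0+j}
  =O\bigl(4^{i_0}\log(i_0+1)\bigr)=O(\psi(d)).
\]

\subsubsection*{Part II: Removal of the selection bias}
Put $\omega:=q/(1-q)\le1/3$. If $d<0$, the sum of votes ever reaches $M$
with probability at most $\omega^M\le\delta_k$.

If $d>0$, the gambler's ruin formula shows that the screen is passed with
probability $(1-2q)/(1-\omega^M)$. Let $S'$ be the time at which a fresh,
untruncated sum of votes reaches $M$. Wald's identity gives
$\E S'=M/(1-2q)$. Hoeffding's inequality gives
\[
  \E(S'-4M)^+=\sum_{n\ge4M}\Prob(S'>n)
  \le\sum_{n\ge4M}e^{-n/32}\le33e^{-M/8}.
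\]
Since $S=\min(S',4M)$, the acceptance probability is
\[
  \frac{1-2q}{1-\omega^M}\cdot\frac1{4M}
  \Bigl(\frac{M}{1-2q}-\E(S'-4M)^+\Bigr).
\]
The unknown factor $1-2q$ cancels in the main term, and the result lies
within $9e^{-M/8}\le\delta_k$ of $1/4$.

In both cases the acceptance probability is within $\delta_k$ of
$\ind\{d>0\}/4$, which is that of the lazy method. Use the same draws in
both processes and couple each decision maximally. A union bound proves
(i).

\subsubsection*{Part III: The number of votes}
The sum of votes has drift of size at least $1/2$, with the sign of $d$.
If $d<0$, the screen takes at most two votes on average, and the second
stage adds at most $4M3^{-M}<2$. If $d>0$, each stage takes at most $2M$
votes on average, and $M=O(h_k)$. Wald's identity and Part~I give (ii).
\end{proof}

Letting $k\to\infty$ in (i) gives a transfer principle. A property of the
tail of the path that holds almost surely for the lazy method, from every
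reachable state and starting time, also holds almost surely under noise.
The same is true of convergence in probability and of limit laws that do
not depend on the start.

\section{Applications}
\label{sec:applications}

We apply the theorems to three standard methods. Below, $\thh_k$ is the
estimate after $k$ noisy iterations and $N_k$ is the number of
measurements used by then.

\subsection{Localized Search and Evolutionary Algorithms}

Suppose that A1--A3 hold and that $L$ takes at most $v$ values. Consider a
homogeneous value method that accepts only strict improvements of its
current estimate, so that $A_t\le v$. If it finds a minimizer within
$t\ge t_0$ iterations with probability $\pi$, then by
Theorem~\ref{thm:upper} Rule~I finds one within $(1+\eta)B(t,v)$
measurements with probability at least $\pi-2\delta$. No new analysis of
the method is needed.

For example, minimize the number of ones on $\{0,1\}^n$ by flipping one
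random bit at a time. The coupon collector bound gives
$t=(1+o(1))n\log n$, and $v=n+1$. Under Gaussian noise the cost is at most
$(\kappa+2\sigma^2+o(1))n\log n$. Uniform resampling as in
\cite{akimoto2015} costs order $n\log^2n$.

\subsection{Simulated Annealing}

Let $\Theta$ be finite, let $L$ be integer valued, and let the proposal
matrix be symmetric and irreducible. Let the temperatures $T_k$ decrease
to zero, and let $D^*$ be the largest depth of a local minimum that is not
global. Hajek \cite{hajek1988} proved that noise-free annealing converges
in probability to the set of global minimizers, from every start, if and
only if
\begin{equation}
  \sum_k\exp(-D^*/T_k)=\infty .
  \label{eq:hajek}
\end{equation}
Annealing is the comparison method whose reference point is the current
estimate and whose offset is $u=\lfloor T_kE\rfloor+1/2$, with $E$ standard
exponential.

\begin{corollary}
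Under A1 and \eqref{eq:hajek}, annealing with Rule~II converges in
probability to the set of global minimizers, and $\E N_k=O(k\log k)$.
Suppose also that $T_k=O(1/\log k)$ and that a proposal never has the same
loss as the current estimate. Then
\[
  \limsup_{k\to\infty}\frac{\E N_k}{k}\le C\psi(1/2),
\]
a bound that depends only on the noise.
\end{corollary}

\begin{proof}
Laziness changes neither the depths nor the symmetry and irreducibility of
the proposals. Condition \eqref{eq:hajek} does not depend on the starting
time. So Hajek's theorem and the transfer principle give convergence.

Let $P_k$ count the iterations up to $k$ with positive margin. Since
$|d|\ge1/2$, Theorem~\ref{thm:universal} gives
\[
  \E N_k\le C\psi(1/2)\,(k+h_k\E P_k),
\]
which is $O(k\log k)$. Under the additional conditions, iteration $j$
moves uphill with probability at most
$e^{-1/T_j}+\delta_j=O(j^{-\zeta})$ for some $\zeta\in(0,1)$. Put
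$\Lambda:=\max L-\min L$. A path with $m$ uphill moves has at most
$\Lambda(m+1)$ downhill moves, and there are no level moves. The expected
number of acceptances up to $k$ is therefore $O(k^{1-\zeta})$. A positive
margin leads to acceptance with probability at least
$1/4-\delta_1>1/8$. Hence $\E P_k=O(k^{1-\zeta})$.
\end{proof}

Earlier convergence theorems for noisy annealing use sample sizes that
grow faster than $\log^2k$ \cite{gelfand1989} or as a power of $k$
\cite{gutjahr1996,bouttier2019}. They allow real losses but restrict the
tails of the noise.

\subsection{Blind Random Search}

Let the initial estimate and the candidates be i.i.d., and let $\btheta^*$
minimize $L$. Suppose that the gap $\Delta:=L(\btheta)-L(\btheta^*)$ of a
candidate has a continuous distribution function $F$. Suppose also that
near zero it has a density between two positive multiples of
$x^{\beta-1}$, where $\beta>0$. Uniform sampling on a compact domain in
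$\mathbb{R}^p$ gives $\beta=p/2$ when $L$ is smooth and has a unique
minimizer that is interior and nondegenerate.

\begin{corollary}
Under A1, blind random search with Rule~II and $u=0$ has the following
properties. Almost surely, $\Delta_k:=L(\thh_k)-L(\btheta^*)$ is
eventually nonincreasing and tends to zero. The variable $kF(\Delta_k)/4$
converges in law to a standard exponential variable. If $\beta>2$, then
$N_k/k$ is bounded in probability, so the gap after $N$ measurements is
$O_P(N^{-1/\beta})$.
\end{corollary}

\begin{proof}
Margins are nonzero because $F$ is continuous. If the lazy search starts
with a gap above $x$, its gap is still above $x$ after $n$ iterations with
probability $(1-F(x)/4)^n$. The transfer principle gives the first two
claims.

Let $\beta>2$, choose $\zeta>0$ with $3\beta\zeta<1-2/\beta$, and put
$r_k:=k^{-1/\beta+\zeta}$ and $r_k':=k^{-1/\beta-\beta\zeta}$. The same
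formula, the Borel--Cantelli lemma, and the transfer principle show that
$\Delta_{k-1}\le r_k$ eventually, almost surely. The density bound gives
\[
  \Prob(\Delta_{k-1}\le r_k,\ |d_k|<r_k')
  =O(r_k^{\beta-1}r_k')=O(k^{-1-\zeta}).
\]
Call iteration $k$ \emph{regular} if $\Delta_{k-1}\le r_k$ and
$|d_k|\ge r_k'$. Almost surely, only finitely many iterations are not
regular, and their total cost is finite.

At a regular iteration, a candidate with $\Delta>2r_k$ has
$d_k\le-\Delta/2$. Such candidates contribute at most
$C\,\E\psi(\Delta/2)$ to the expected cost, and this is finite because
$\beta>2$. The other candidates contribute
\[
  O\bigl(r_k^\beta\,\psi(r_k')\,h_k\bigr)
  =O\bigl(k^{-1+2/\beta+3\beta\zeta}\log^2k\bigr)=o(1).
\]
Markov's inequality now shows that $N_k/k$ is bounded in probability.
Together with the limit law and eventual monotonicity, this gives the rate
in $N$.
\end{proof}

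For a quadratic minimum with $p\ge5$, this is the noise-free rate
$N^{-2/p}$, even under Cauchy noise. The algorithm of \cite{zhou2026} has
rate $N^{-1/p}$ there \cite{zhouspall2026}. Carpentier and Valko
\cite{carpentier2015} obtain $N^{-1/\beta}$ up to logarithmic factors for
bounded noise, with an algorithm that stores all candidates.

\section{Conclusions}

This paper makes two contributions. First, it determines the worst case
cost of noise for homogeneous search methods on integer losses. Each
noise-free iteration costs $\kappa$ measurements, and each acceptance
costs a further $I^{-1}\log t$. A rule that never revisits a rejected
candidate attains these costs, and unlimited memory does not lower them.

Second, it shows that the selection bias of a cheap sequential test can be
canceled with no knowledge of the noise distribution. Convergence theorems
and limit laws for noise-free comparison methods then carry over to noisy
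measurements, and the cost of testing a candidate with a given negative
margin does not grow with time.

The optimality statement is a worst case one, and particular problems may
be cheaper. For real losses, the cost bound depends on the margins and is
large when near ties are common. Exact constants for real losses or
unknown noise remain open, as does the case of noise whose law varies with
$\btheta$.

\begin{thebibliography}{99}

\bibitem{spall2003}
J.~C. Spall, \emph{Introduction to Stochastic Search and Optimization}.
Wiley, 2003.

\bibitem{zhou2026}
Z.~Zhou and X.~Jiang, ``Blind random search with noisy loss measurements:
Averaging, thresholding, and almost sure convergence,'' arXiv:2609.04636,
2026.

\bibitem{zhouspall2026}
Z.~Zhou and J.~C. Spall, ``Blind random search with noisy measurements:
Almost sure convergence and convergence rates,'' arXiv:2610.33302, 2026.

\bibitem{akimoto2015}
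Y.~Akimoto, S.~Astete-Morales, and O.~Teytaud, ``Analysis of runtime of
optimization algorithms for noisy functions over discrete codomains,''
\emph{Theoret. Comput. Sci.}, vol.~605, pp.~42--50, 2015.

\bibitem{devroye2002}
L.~Devroye and A.~Krzy\.zak, ``Random search under additive noise,'' in
\emph{Modeling Uncertainty}. Kluwer, 2002, pp.~383--417.

\bibitem{doerr2019}
B.~Doerr and A.~M. Sutton, ``When resampling to cope with noise, use
median, not mean,'' in \emph{Proc. GECCO}, 2019.

\bibitem{morinaga2024}
D.~Morinaga and Y.~Akimoto, ``Theoretical analysis of explicit averaging
and novel sign averaging in comparison-based search,'' arXiv:2401.14014,
2024.

\bibitem{ball2018}
R.~C. Ball, J.~Branke, and S.~Meisel, ``Optimal sampling for simulated
annealing under noise,'' \emph{INFORMS J. Comput.}, vol.~30,
pp.~200--215, 2018.

\bibitem{lai2011}
L.~Lai, H.~V. Poor, Y.~Xin, and G.~Georgiadis, ``Quickest search over
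multiple sequences,'' \emph{IEEE Trans. Inform. Theory}, vol.~57,
pp.~5375--5386, 2011.

\bibitem{lorden1977}
G.~Lorden, ``Nearly-optimal sequential tests for finitely many parameter
values,'' \emph{Ann. Statist.}, vol.~5, pp.~1--21, 1977.

\bibitem{haldane1945}
J.~B.~S. Haldane, ``On a method of estimating frequencies,''
\emph{Biometrika}, vol.~33, pp.~222--225, 1945.

\bibitem{feige1994}
U.~Feige, P.~Raghavan, D.~Peleg, and E.~Upfal, ``Computing with noisy
information,'' \emph{SIAM J. Comput.}, vol.~23, pp.~1001--1018, 1994.

\bibitem{gu2025}
Y.~Gu, X.~Li, and Y.~Xu, ``Tight bounds for noisy computation of
high-influence functions, connectivity, and threshold,''
arXiv:2502.04632, 2025.

\bibitem{feller1971}
W.~Feller, \emph{An Introduction to Probability Theory and Its
Applications}, vol.~II, 2nd~ed. Wiley, 1971.

\bibitem{kiefer1956}
J.~Kiefer and J.~Wolfowitz, ``On the characteristics of the general
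queueing process, with applications to random walk,'' \emph{Ann. Math.
Statist.}, vol.~27, pp.~147--161, 1956.

\bibitem{weber1992}
R.~Weber, ``On the Gittins index for multiarmed bandits,'' \emph{Ann.
Appl. Probab.}, vol.~2, pp.~1024--1033, 1992.

\bibitem{hajek1988}
B.~Hajek, ``Cooling schedules for optimal annealing,'' \emph{Math. Oper.
Res.}, vol.~13, pp.~311--329, 1988.

\bibitem{gelfand1989}
S.~B. Gelfand and S.~K. Mitter, ``Simulated annealing with noisy or
imprecise energy measurements,'' \emph{J. Optim. Theory Appl.}, vol.~62,
pp.~49--62, 1989.

\bibitem{gutjahr1996}
W.~J. Gutjahr and G.~Ch. Pflug, ``Simulated annealing for noisy cost
functions,'' \emph{J. Global Optim.}, vol.~8, pp.~1--13, 1996.

\bibitem{bouttier2019}
C.~Bouttier and I.~Gavra, ``Convergence rate of a simulated annealing
algorithm with noisy observations,'' \emph{J. Mach. Learn. Res.}, vol.~20,
pp.~1--45, 2019.

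\bibitem{carpentier2015}
A.~Carpentier and M.~Valko, ``Simple regret for infinitely many armed
bandits,'' in \emph{Proc. ICML}, 2015.

\end{thebibliography}

\end{document}
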